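\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cimp}{\mathbin{{\multimap}\hspace{-7pt}{\multimap}}}
\newcommand{\CELc}{CEL$_{\mathrm{Cut}}$}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rl}[3]{\frac{#1}{#2}\,\text{\small(#3)}}

\title{A Counting Proof of Decidability for Contractual Exchange Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that trade resources often make promises that depend on one another in a circle.
Ceragioli, Degano, Galletta and Vigan\`o model such promises in Contractual Exchange Logic (CEL), and prove that validity of its initial sequents is decidable, with or without their cut rule.
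Their proof combines proof normalization, Hilbert bases and Petri net reachability.
Here, we prove the same theorem with none of the three.
One induction on proofs shows that validity depends only on how many times each reusable assumption is taken.
Without cut, these numbers can be bounded by the number of resources.
With cut, Euler's theorem reduces the search for them to linear equations.
\end{abstract}

\section{Introduction}

In a multiagent system, an agent may be willing to part with a resource only if another transfer takes place, and that transfer may in turn depend on hers.
Contractual Exchange Logic (CEL)~\cite{CEL} expresses these conditions by adding a contractual implication to a fragment of linear logic.
Whether the agents can agree to move from one allocation to another then becomes the question of whether an \emph{initial sequent} is valid.
The main result of~\cite{CEL} is that this question is decidable, both in CEL and in its extension with a cut rule (Theorem~7 and Corollary~10 there).

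The proof in~\cite{CEL} has three stages.
Rules are permuted until every proof has one of two normal forms.
The second form is reduced to the first by computing a Hilbert basis.
The first is translated into a Petri net following Kanovich~\cite{Kanovich}, and a general reachability algorithm is applied.

We give a direct proof, in two parts.
First, we characterize validity: one must be able to copy the reusable assumptions so that the contracts offer exactly what they require, and so that the resulting transfers turn the given allocation into the requested one.
This takes one induction on arbitrary proofs and one explicit construction.
Second, we decide this condition.
Without cut, no resource moves twice, so with $n$ resources no assumption is needed more than $n$ times, and a finite search suffices.
With cut, each resource follows a walk, since the implications of CEL go from one atom to one atom.
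Euler's theorem on closed walks then applies, and it is the only external result used for decidability.

The proof covers all sequents whose right-hand side is a product of atoms, and hence all initial sequents.
It also yields the correspondence between cut-free validity and agreements~\cite[Theorem~8]{CEL}, and it shows that both decision problems are NP-complete when the set of resources is part of the input.

We proceed from two examples (Section~\ref{sec:ex}) to the definition of the logic (Section~\ref{sec:logic}).
Section~\ref{sec:char} characterizes validity and decides CEL, and Section~\ref{sec:cut} treats the cut rule.
Sections~\ref{sec:rel} and~\ref{sec:concl} discuss earlier work and conclude.
The complete proof of decidability is in Appendices~\ref{app:char} and~\ref{app:dec}, and the by-products are proved in Appendix~\ref{app:by}.

\section{Working examples}\label{sec:ex}

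\begin{example}\label{ex:swap}
Alice owns a kiwi and Bob a mandarin, and each promises to hand over a fruit in return for the other's.
Suppose that the two promises are used $x$ and $y$ times.
What is offered equals what is required exactly when $x=y$.
If no fruit may change hands twice, then also $x+y\le 2$.
Only finitely many cases remain, and $x=y=1$ gives the swap.
\end{example}

The bound disappears when a resource may move repeatedly.

\begin{example}\label{ex:walk}
There is a single kiwi, owned by Alice.
One promise offers to pass a kiwi from Alice to Bob, and another offers to pass one back. Neither requires anything.
A third promise offers nothing, and requires two passes to Bob and one back.
Offers and requirements must match, so passes come in groups of three.
The kiwi can end up with Bob only by going to him, back, and to him again.
\end{example}

\section{Contractual Exchange Logic}\label{sec:logic}

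We recall the logic from~\cite{CEL}.
An \emph{atom} $r@a$ says that agent $a$ holds a unit of resource $r$. The letters $p,q$ range over atoms.

\begin{definition}[Propositions and Sequents]
A \emph{proposition} $\phi$ has one of five sorts:
\begin{gather*}
\sigma ::= I \mid p \mid \sigma\otimes\sigma \qquad
\delta ::= I \mid p\multimap q \mid \delta\otimes\delta \qquad
\theta ::= I \mid \delta\cimp\delta \mid \theta\otimes\theta\\
\xi ::= {!\delta} \mid \xi\otimes\xi \qquad
\omega ::= {!\theta} \mid \omega\otimes\omega
\end{gather*}
The capitals $\Phi,\Sigma,\Xi,\Omega$ denote finite multisets of propositions of the matching sort.
A \emph{sequent} has the form $\Phi\vdash\phi$, and is \emph{initial} if it has the form $\Omega,\Xi,\Sigma\vdash\sigma$.
\end{definition}

We call $p\multimap q$ a \emph{transfer} with \emph{source} $p$ and \emph{target} $q$.
We call $\delta\cimp\delta'$ a \emph{contract}, which \emph{requires} $\delta$ and \emph{offers} $\delta'$.
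Note that $!$ is never nested.

A sequent is \emph{valid} in CEL if it has a proof using the rules of Figure~\ref{fig:rules} other than (Cut), and valid in \CELc\ if it has a proof using any of them.
In~\cite{CEL} the rule ($\multimap$-left) is written with $\sigma\multimap\sigma'$. The grammar forces $\sigma$ and $\sigma'$ to be atoms, so we write $p\multimap q$.

\begin{figure}[t]
\begin{gather*}
\rl{}{\phi\vdash\phi}{Ax}\qquad
\rl{}{\vdash I}{$I$-right}\qquad
\rl{\Phi\vdash\phi}{I,\Phi\vdash\phi}{$I$-left}\\[6pt]
\rl{!\phi,!\phi,\Phi\vdash\phi'}{!\phi,\Phi\vdash\phi'}{Cont}\qquad
\rl{\Phi\vdash\phi'}{!\phi,\Phi\vdash\phi'}{Weak}\qquad
\rl{\phi,\Phi\vdash\phi'}{!\phi,\Phi\vdash\phi'}{$!$-left}\\[6pt]
\rl{\phi,\phi',\Phi\vdash\phi''}{\phi\otimes\phi',\Phi\vdash\phi''}{$\otimes$-left}\qquad
\rl{\Phi\vdash\phi\quad\Phi'\vdash\phi'}{\Phi,\Phi'\vdash\phi\otimes\phi'}{$\otimes$-right}\\[6pt]
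\rl{\Sigma\vdash p}{\Sigma,p\multimap q\vdash q}{$\multimap$-left}\qquad
\rl{\delta\vdash\delta'\quad\delta'\vdash\delta\quad\Phi,\delta'\vdash\sigma}{\Phi,\delta\cimp\delta'\vdash\sigma}{$\cimp$-left}\\[6pt]
\rl{\Phi,(\delta\otimes\delta'')\cimp(\delta'\otimes\delta''')\vdash\sigma}{\Phi,\delta\cimp\delta',\delta''\cimp\delta'''\vdash\sigma}{$\cimp$-split}\qquad
\rl{\Phi\vdash\sigma\quad\Phi',\sigma\vdash\phi}{\Phi,\Phi'\vdash\phi}{Cut}
\end{gather*}
\caption{The rules of CEL, and the cut rule.}
\label{fig:rules}
\end{figure}

\section{A Counting Characterization of Validity}\label{sec:char}

\subsection{Instances and Steps}

We treat multisets as vectors and write them additively.
Two vectors record all that we need to know about a proposition without~$!$.

\begin{definition}[Content and Deficit]
The \emph{content} $c$ is a multiset of atoms and transfers, and the \emph{deficit} $d$ is an integer vector indexed by transfers:
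\[
\begin{array}{c|cccc}
\phi & I & p & p\multimap q & \delta\cimp\delta'\\ \hline
c(\phi) & 0 & \{p\} & \{p\multimap q\} & c(\delta')\\
d(\phi) & 0 & 0 & 0 & c(\delta)-c(\delta')
\end{array}
\]
Both are extended additively to tensor products and to multisets of $!$-free propositions.
\end{definition}

\begin{definition}[Balanced Instance]
An \emph{instance} $\Gamma$ of $\Phi$ is obtained by replacing each occurrence of a subformula $!\psi$ with a tensor product of $k\ge0$ copies of $\psi$.
The number $k$ is chosen separately for each occurrence, and the empty product is $I$.
The instance is \emph{balanced} if $d(\Gamma)=0$.
\end{definition}

Next we describe how transfers move resources.
For a multiset $t$ of transfers, let $\src(t)$ and $\tgt(t)$ be the multisets of their sources and targets.

\begin{definition}[Step]
A \emph{step} performs a multiset $t$ of transfers simultaneously:
\[
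w+t+\src(t)\;\Rightarrow\;w+\tgt(t),
\]
where $w$ is any multiset of atoms and transfers, and $t$ may be empty.
We write $\Rightarrow^*$ for the transitive closure of $\Rightarrow$.
\end{definition}

\begin{theorem}[Characterization]\label{th:char}
A sequent $\Phi\vdash\sigma$ is valid in CEL if and only if $\Phi$ has a balanced instance $\Gamma$ with $c(\Gamma)\Rightarrow c(\sigma)$.
The same holds for \CELc\ with $\Rightarrow^*$ in place of $\Rightarrow$.
\end{theorem}

Every rule preserves this condition, wherever in a proof it is applied, so proofs need not be normalized.
Conversely, a balanced instance tells us which proof to write down.

\subsection{Deciding CEL}

Fix a sequent $\Phi\vdash\sigma$, and let $!\psi_1,\dots,!\psi_m$ be the occurrences of $!$-subformulas in $\Phi$.
For $x\in\N^m$, let $\Phi[x]$ be the instance that takes $x_i$ copies of $\psi_i$. Write
\[
c(\Phi[x])=s+t(x),\qquad s'=c(\sigma),
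\]
where $s$ consists of atoms and $t(x)$ of transfers.
No $c(\psi_i)$ contains an atom, so $s$ does not depend on $x$. Its size $n$ is the \emph{number of resources} of the sequent.
Both $t(x)$ and $d(\Phi[x])$ are affine functions of $x$ with integer coefficients.

Since $s'$ contains no transfers, a step $s+t\Rightarrow s'$ must perform all of $t$. It therefore exists if and only if
\begin{align}
\src(t)&\le s, \tag{O}\label{O}\\
s+\tgt(t)&=s'+\src(t). \tag{F}\label{F}
\end{align}
In words, the resources to be moved are owned at the start, and the flow of each resource is accounted for.

\begin{theorem}[Deciding CEL]\label{th:dec}
A sequent $\Phi\vdash\sigma$ with $n$ resources is valid in CEL if and only if, for some $x\in\{0,\dots,n\}^m$, the instance $\Phi[x]$ is balanced and $t(x)$ satisfies \eqref{O} and \eqref{F}.
In particular, validity of initial sequents in CEL is decidable.
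\end{theorem}

The reason is that \eqref{O} bounds the offered transfers by $n$, and balance passes this bound on to the required ones.

\begin{example}
Let $e=\mathtt{k}@\mathtt{A}\multimap\mathtt{k}@\mathtt{B}$ and $f=\mathtt{m}@\mathtt{B}\multimap\mathtt{m}@\mathtt{A}$.
Example~\ref{ex:swap} is the sequent
\[
!(f\cimp e),\ !(e\cimp f),\ \mathtt{k}@\mathtt{A},\ \mathtt{m}@\mathtt{B}\ \vdash\ \mathtt{k}@\mathtt{B}\otimes\mathtt{m}@\mathtt{A}.
\]
The deficit is $(x_1-x_2)(f-e)$ and $t(x)=x_1e+x_2f$, so $x=(1,1)$ witnesses validity.
\end{example}

\subsection{Recovering Agreements}

We restate the exchange environments of~\cite{CEL} in vector notation.
An \emph{allocation} is a multiset of atoms, with a prescribed total for each resource.
An \emph{exchange} is a multiset of transfers $r@a\multimap r@a'$ with $a\ne a'$.
An exchange $t$ labels a \emph{transition} from $s$ to $s'$ when \eqref{O} and \eqref{F} hold; these are conditions (1) and (2) of~\cite[Definition~2]{CEL}.

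Each coalition of agents has a finite \emph{policy}, made of rules $u\triangleleft v$ that offer the exchange $u$ in return for the exchange $v$.
A coalition accepts the finite sums of its rules, and an agreement arises when the sums of all coalitions match~\cite[Definitions~4 and~5]{CEL}.
Thus, if $u_i\triangleleft v_i$ lists the rules of all the coalitions, $t$ is an \emph{agreement} when $t=\sum_i x_iu_i=\sum_i x_iv_i$ for some $x_i\in\N$.

Write $\widehat u$ for the tensor product of the elements of $u$.
A policy is encoded as the product of the propositions $!(\widehat{v}\cimp\widehat{u})$ over its rules $u\triangleleft v$.
Let $\Phi_{\mathit{pol}}$ collect the encodings of all the policies.

\begin{corollary}\label{cor:agree}
For allocations $s,s'$, the sequent $\Phi_{\mathit{pol}},\widehat{s}\vdash\widehat{s'}$ is valid in CEL if and only if some agreement labels a transition from $s$ to $s'$.
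\end{corollary}

\section{Adding the Cut Rule}\label{sec:cut}

With cut, a resource may move many times, as in Example~\ref{ex:walk}.
Condition \eqref{O} then gives way to a reachability condition, in which transfers are read as directed edges between atoms:
\begin{equation}\tag{R}\label{R}
\parbox{0.8\textwidth}{the source of every transfer in $t$ can be reached from an atom of $s$ along a possibly empty path of transfers in $t$.}
\end{equation}

\begin{lemma}\label{lem:euler}
Let $s,s'$ be multisets of atoms and $t$ a multiset of transfers.
Then $s+t\Rightarrow^* s'$ if and only if \eqref{F} and \eqref{R} hold.
\end{lemma}

Condition \eqref{R} depends only on which transfers occur in $t$, and not on how often.
Once this set is fixed, all the remaining conditions are linear equations in natural numbers.

\begin{theorem}[Deciding \CELc]\label{th:deccut}
Validity in \CELc\ is decidable for sequents $\Phi\vdash\sigma$, and in particular for initial sequents.
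\end{theorem}

The same conditions also settle the complexity of the two problems.

\begin{corollary}\label{cor:np}
When the set of resources is part of the input, validity of initial sequents is NP-complete, both in CEL and in \CELc.
\end{corollary}

Finally, we note a difference from~\cite{CEL} that does not affect decidability.
The \emph{transitions with debts} of~\cite[Definition~12]{CEL} are those satisfying \eqref{F} alone, because condition (1$'$) there follows from \eqref{F} and $s'\ge0$.
Corollary~9 of~\cite{CEL} states that validity with cut corresponds to agreements labelling such transitions.
That statement needs \eqref{R} as an additional condition.

\begin{example}
Let $s=\{\mathtt{k}@\mathtt{A},\mathtt{l}@\mathtt{C}\}$ and $s'=\{\mathtt{k}@\mathtt{B},\mathtt{l}@\mathtt{C}\}$, and put
\[
e=\mathtt{k}@\mathtt{A}\multimap\mathtt{k}@\mathtt{B},\qquad
g=\mathtt{l}@\mathtt{A}\multimap\mathtt{l}@\mathtt{B},\qquad
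h=\mathtt{l}@\mathtt{B}\multimap\mathtt{l}@\mathtt{A}.
\]
Let the only rules be $(e+g)\triangleleft h$ for $\mathtt{A}$ and $h\triangleleft(e+g)$ for $\mathtt{B}$.
The agreements are the multiples of $e+g+h$, and exactly one of them, $e+g+h$ itself, satisfies \eqref{F}.
It violates \eqref{R}, since neither $\mathtt{A}$ nor $\mathtt{B}$ ever holds an $\mathtt{l}$.
So an agreement labels a transition with debts from $s$ to $s'$, but the encoding sequent is not valid in \CELc.
\end{example}

\section{Related Work}\label{sec:rel}

\paragraph*{Logics for contracts and exchanges}
The logic, its decidability and Corollary~\ref{cor:agree} are due to Ceragioli et al.~\cite{CEL}, whose proof is the only earlier one for CEL that we know of.
Two ingredients of our argument appear in theirs.
They express the matching of offers and requirements as a homogeneous linear equation, and the proofs we construct in Appendix~\ref{app:compl} follow the layers of their normal forms.
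The differences are that we never transform a given proof, and that we bound the solutions of the equation, or test for one, instead of computing generators for all of them.
The same authors prove decidability for a related logic, MuACL, which has a non-linear layer~\cite{MuACL}; our statements concern CEL only.
Contractual implication originates in the logic PCL of Bartoletti and Zunino~\cite{BZ}.

\paragraph*{Counting and reachability}
Occurrence counts are a familiar invariant of substructural proofs; see van Benthem~\cite{vB}.
Kanovich~\cite{Kanovich} relates Horn linear logic to Petri nets.
His implications may consume several atoms at once, whereas those of CEL consume one.
Esparza~\cite{Esparza} characterizes reachability in nets whose transitions have a single input place, and proves it NP-complete.
Lemma~\ref{lem:euler} is a special case of his characterization.
Its proof is the standard Eulerian argument, also used for Parikh images of automata by Seidl et al.~\cite{SSMH}.
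Solving linear equations digit by digit, as in Appendix~\ref{app:dec}, is the method of Boudet and Comon~\cite{BC} and of Wolper and Boigelot~\cite{WB}.

\section{Conclusions and future work}\label{sec:concl}

We characterized the valid sequents $\Phi\vdash\sigma$ of CEL through balanced instances (Theorem~\ref{th:char}).
Decidability followed from a count of resources without cut (Theorem~\ref{th:dec}), and from Euler's theorem and linear equations with cut (Theorem~\ref{th:deccut}).
The second argument relies on transfers having one source and one target.
It would be interesting to know which of the extensions proposed in~\cite{CEL}, such as creating or transforming resources, keep validity in NP.

\appendix

\section{Characterization}\label{app:char}

We prove the two directions of Theorem~\ref{th:char}, for both logics at once.
Let $\leadsto$ stand for $\Rightarrow$ in the case of CEL and for $\Rightarrow^*$ in the case of \CELc.
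Three properties are immediate from the definition of a step:
\begin{itemize}
\item[(a)] $u\leadsto u$;
\item[(b)] if $u\leadsto v$ and $u'\leadsto v'$, then $u+u'\leadsto v+v'$;
\item[(c)] if $u\leadsto v$ and $u$ contains no atoms, or contains no transfers, then $u=v$.
\end{itemize}

\subsection{Correctness}

We show that if $\Phi\vdash\phi$ is valid and $\phi$ has sort $\sigma$ or $\delta$, then $\Phi$ has a balanced instance $\Gamma$ with $c(\Gamma)\leadsto c(\phi)$.

\begin{proof}
We use induction on the proof.
If the right-hand side of a conclusion has sort $\sigma$ or $\delta$, so do those of its premises, so the induction hypothesis applies to all of them.
\begin{itemize}
\item (Ax), ($I$-right). Use (a).

\item (Weak), ($!$-left), (Cont), ($I$-left), ($\otimes$-left), ($\cimp$-split).
The right-hand side is unchanged, and each instance of the premise's left-hand side has the same content and deficit as some instance of the conclusion's.
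For the first three rules take, respectively, no copy, one copy, and the sum of the two numbers of copies.
For the other three use the additivity of $c$ and $d$.

\item ($\otimes$-right). Join the two balanced instances and use (b).

\item ($\multimap$-left).
By induction $c(\Sigma)\leadsto\{p\}$, so $c(\Sigma)=\{p\}$ by (c).
The conclusion's left-hand side has deficit $0$ and content $\{p,\,p\multimap q\}$, and $\{p,\,p\multimap q\}\Rightarrow\{q\}$.

\item ($\cimp$-left).
The first premise gives $c(\delta)\leadsto c(\delta')$, so $c(\delta)=c(\delta')$ by (c).
Hence $\delta\cimp\delta'$ has the same content and deficit as $\delta'$, and the claim follows from the third premise.

\item (Cut), where $\leadsto$ is $\Rightarrow^*$.
By induction, $\Phi$ and $\Phi'$ have balanced instances $\Gamma$ and $\Gamma'$ with $c(\Gamma)\Rightarrow^*c(\sigma)$ and $c(\Gamma')+c(\sigma)\Rightarrow^*c(\phi)$.
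By (a), (b) and transitivity, $c(\Gamma')+c(\Gamma)\Rightarrow^*c(\phi)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Completeness}\label{app:compl}

Let $\Gamma$ be a balanced instance of $\Phi$ with $c(\Gamma)\leadsto c(\sigma)$.
We show that $\Phi\vdash\sigma$ is valid.

\begin{proof}
A multiset $u$ of atoms and transfers can itself serve as a left-hand side. We first note that
\begin{equation}\tag{$*$}\label{star}
\text{if $\phi$ has sort $\sigma$ or $\delta$ and $u\Rightarrow c(\phi)$, then $u\vdash\phi$ is valid in CEL.}
\end{equation}
Indeed, write $u=w+t+\src(t)$ and $c(\phi)=w+\tgt(t)$.
Each element of $w$ proves itself by (Ax).
Each transfer of $t$ gives $p,\,p\multimap q\vdash q$ by (Ax) and ($\multimap$-left).
Assemble these proofs along the shape of $\phi$ with ($\otimes$-right), using ($I$-right) for the factors $I$.

With cut, if $w+\tgt(t)\vdash\sigma$ is valid then so is $w+t+\src(t)\vdash\sigma$: cut against $p,\,p\multimap q\vdash q$ once for each transfer of $t$.
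Starting from \eqref{star} and working backwards through the steps, we conclude in either logic that $c(\Gamma)\vdash\sigma$ is valid.

It remains to reduce $\Phi\vdash\sigma$ to this sequent, reading the rules upwards.
Expose each $!\psi$ with ($\otimes$-left), and replace it with the number of copies of $\psi$ chosen in $\Gamma$, using (Weak), (Cont) and ($!$-left).
Then \emph{flatten} the left-hand side, that is, apply ($\otimes$-left) and ($I$-left) until only atoms, transfers and contracts remain.
If there is no contract, we have reached $c(\Gamma)\vdash\sigma$.

Otherwise, merge all the contracts into a single $\delta\cimp\delta'$ with ($\cimp$-split).
The left-hand side still has content $c(\Gamma)$ and deficit $d(\Gamma)=0$, so $c(\delta)=c(\delta')$.
Apply ($\cimp$-left).
Its premises $\delta\vdash\delta'$ and $\delta'\vdash\delta$ follow by flattening, (a) and \eqref{star}.
Its third premise flattens to $c(\Gamma)\vdash\sigma$.
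\end{proof}

\section{Decidability}\label{app:dec}

\subsection{Without Cut}

\begin{proof}[Proof of Theorem~\ref{th:dec}]
By Theorem~\ref{th:char}, the sequent is valid if and only if some $x\in\N^m$ makes $\Phi[x]$ balanced and satisfies \eqref{O} and \eqref{F}.
Take such an $x$.
By \eqref{O}, $t(x)$ has at most $n$ elements.
So at most $n$ occurrences of transfers in $\Phi[x]$ stand outside contracts or are offered by them.
By balance, the contracts require as many transfers as they offer, hence at most $n$ as well.
Therefore $x_i\le n$ whenever a transfer occurs anywhere in $\psi_i$.
If none occurs, then $c(\psi_i)=0$ and $d(\psi_i)=0$, and we may set $x_i=0$.
The algorithm tries every $x\in\{0,\dots,n\}^m$.
\end{proof}

\subsection{With Cut}

We use Euler's theorem in the following form (see, e.g.,~\cite{BG}).
Suppose that in a finite directed multigraph, loops allowed, every vertex has equal in-degree and out-degree, and every non-isolated vertex is reachable from a vertex $\ast$.
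Then some closed walk from $\ast$ traverses every edge exactly once.

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Suppose that $s+t\Rightarrow^*s'$.
Every element of $t$ is performed exactly once, which gives \eqref{F}.
By induction on the steps, every atom that is ever present is reachable from $s$ along $t$, which gives \eqref{R}.

Conversely, form a multigraph on the atoms of $s$, $s'$ and $t$ and a new vertex $\ast$.
It has an edge $\ast\to p$ for each element $p$ of $s$, an edge $p\to q$ for each element $p\multimap q$ of $t$, and an edge $q\to\ast$ for each element $q$ of $s'$.
By \eqref{F}, in-degree equals out-degree at every atom, and hence also at $\ast$.
So each of these atoms has an incoming edge, and is reachable from $\ast$ by \eqref{R}.
Take the closed walk given by Euler's theorem and split it at its visits to $\ast$.
Each piece $\ast\to p_0\to\dots\to p_j\to\ast$, with $j\ge0$, gives
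\[
\{p_0,\ p_0\multimap p_1,\ \dots,\ p_{j-1}\multimap p_j\}\Rightarrow^*\{p_j\}.
\]
Adding the pieces by (b) gives $s+t\Rightarrow^*s'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:deccut}]
By Theorem~\ref{th:char} and Lemma~\ref{lem:euler}, we must decide whether some $x\in\N^m$ makes $\Phi[x]$ balanced and satisfies \eqref{F} and \eqref{R}.
Enumerate the sets $E$ of transfers occurring in $\Phi$ such that \eqref{R} holds for $t=E$.
For each of them consider the equations
\[
d(\Phi[x])=0,\qquad s+\tgt(t(x))=s'+\src(t(x)),\qquad t(x)=\sum_{e\in E}(1+y_e)\,e,
\]
in the unknowns $x_i,y_e\in\N$.
The sequent is valid if and only if one of these finitely many systems is solvable.

Each system has the form $Az=b$ with $A,b$ integral and $z\in\N^k$, and its solvability is decidable by the following classical argument.
Let $K$ bound every $|b_i|$ and every $\sum_j|A_{ij}|$.
Form the finite graph on the integer vectors with entries in $[-K,K]$, with an edge from $u$ to $(u-A\varepsilon)/2$ for each $\varepsilon\in\{0,1\}^k$ that makes this vector integral.
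Its entries again lie in $[-K,K]$.
A path from $b$ to $0$ with labels $\varepsilon_0,\varepsilon_1,\dots$ gives the solution $z=\sum_j2^j\varepsilon_j$.
Conversely, the binary digits of a solution $z$ label such a path, through the vertices $A\lfloor z/2^j\rfloor$.
\end{proof}

\section{Agreements and Complexity}\label{app:by}

\begin{proof}[Proof of Corollary~\ref{cor:agree}]
The instance of $\Phi_{\mathit{pol}},\widehat s$ that takes $x_i$ copies of the $i$-th rule has content $s+\sum_ix_iu_i$ and deficit $\sum_ix_iv_i-\sum_ix_iu_i$.
So the contents of the balanced instances are exactly the multisets $s+t$ with $t$ an agreement.
Moreover, $s+t\Rightarrow s'$ says that $t$ labels a transition from $s$ to $s'$.
Apply Theorem~\ref{th:char}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
For membership in NP without cut, guess the vector $x$ of Theorem~\ref{th:dec}.
With cut, guess $E$ and a solution of its system.
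This suffices because a system $Az=b$ that is solvable over $\N$ has a solution of bit length polynomial in that of $A$ and $b$~\cite{Pap}.

For hardness we reduce from Exact Cover, which is NP-complete~\cite{Karp}: given subsets $S_1,\dots,S_m$ of $\{1,\dots,n\}$, decide whether some of them partition $\{1,\dots,n\}$.
Put $e_j=r_j@\mathtt{A}\multimap r_j@\mathtt{B}$ and $\delta_i=\bigotimes_{j\in S_i}e_j$, and consider the initial sequent
\[
!\delta_1,\dots,!\delta_m,\ r_1@\mathtt{A},\dots,r_n@\mathtt{A}\ \vdash\ r_1@\mathtt{B}\otimes\dots\otimes r_n@\mathtt{B}.
\]
Every instance is balanced.
Condition \eqref{F} says that $t(x)=e_1+\dots+e_n$, and then \eqref{O} and \eqref{R} hold as well.
Hence the sequent is valid, in either logic, exactly when an exact cover exists.
\end{proof}

\end{document}
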